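# Minimax-Optimal Algorithms for Logistic Network Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Logistic Bandit, non-linearity is paid for once. Abeille, Faury and Calauzènes (2021) showed that after a transitory phase the regret grows as $d\sqrt{Tv_\star}$, where $v_\star$ is the reward variance of the best arm. We ask what happens when the mean reward is computed by a *network* of logistic units. For every fixed architecture, of any depth, we determine the minimax regret on the unit ball up to logarithmic factors. It is $d^{p/2}\sqrt T$, where the integer $p$ measures how flat the network can be along a line. This gives $d\sqrt T$ for a product of units, $d^{3/2}\sqrt T$ for a sum of two units, and $d^{k/2}\sqrt T$ for a softmax with $k\ge2$ logits. The rate is attained in polynomial time, without any kernel, identifiability or concavity assumption. We also locate the limits of the one-unit picture. The leading term remains $d\sqrt{Tv_\star}$ when no optimal arm is a critical point, and when the network has full rank. Without such conditions, the exponential constant $\kappa$ enters the leading term already for the average of two units.

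## 1 INTRODUCTION

**Motivation.** The Logistic Bandit is the simplest parametric bandit with a strongly non-linear reward, and Abeille et al. (2021) study it as a step toward richer reward structures. The first such structures combine several logistic units. A population with different tastes gives a sum of units. A purchase that needs several successive decisions gives a product. A choice among several outcomes gives a softmax, and stacking units gives a neural network. In each case the agent sees one binary reward.

**Non-Linearity with One Unit.** For a single unit, non-linearity is summarized by a constant $\kappa$ that is exponential in the size of the parameter. The regret is $\tilde{\mathcal O}(d\sqrt{Tv_\star}+\kappa d^2)$, so $\kappa$ affects a *transitory* regime and spares the *permanent* one. The analysis relies on the link being invertible: the mean of an arm reveals a linear function of the parameter. With two units this fails. The likelihood is not concave, the parameter need not be identifiable, and units can almost cancel.

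**Recent Work.** Optimal rates beyond generalized linear models are known for some ridge functions and structured polynomials (Huang et al., 2021; Rajaraman et al., 2024). Analyses of networks typically use a kernel approximation or assume non-degeneracy. To our knowledge, even for two logistic units, no bound valid for all instances was both of order $\sqrt T$ and polynomial in $d$.

**Contributions.** We **(1)** attach to every architecture an integer $p$, its *order*, and **(2)** prove that the minimax regret on the unit ball is $\tilde\Theta(d^{p/2}\sqrt T)$. We **(3)** compute the order of the basic architectures. We show that **(4)** on non-degenerate instances $p$ and $\kappa$ only affect lower-order terms, while **(5)** on degenerate ones their effect is permanent. Our algorithm **(6)** runs in polynomial time for a fixed architecture.

## 2 PRELIMINARIES

**Notations.** The unit ball of $\mathbb R^d$ is $\mathcal B$, and $\Pi_V$ is the orthogonal projection on a subspace $V$. The logistic function is $\mu(z)=(1+e^{-z})^{-1}$. The $q$-th derivative $\nabla^qf(x)$ is a symmetric $q$-linear form, measured in operator norm.

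### 2.1 Setting

At each round $t\le T$, where $T\ge2$, the agent plays $x_t\in\mathcal B$ and receives a Bernoulli reward with mean $f(x_t)$. Let $f_\star=\max_{\mathcal B}f$, $\Delta=f_\star-f$ and $\mathrm{Regret}(T)=\sum_t\Delta(x_t)$. Our problem-dependent quantities are
$$v_\star=f_\star(1-f_\star),\qquad \lambda_\star=\inf_{\|x\|<1}\frac{\Delta(x)}{1-\|x\|}.$$
By compactness, $\lambda_\star>0$ whenever $\nabla f\neq0$ at every optimal arm. For $f(x)=\mu(x^\top\theta_\star)$ we have $v_\star=1/\kappa_\star$ and $\lambda_\star=\|\theta_\star\|/\kappa_\star$, in the notation of Abeille et al. (2021).

**Definition 1 (Network).** An *architecture* consists of a width $k$, a bound $S\ge1$, a compact box $\Omega$, and a function $G(u;\omega)$ that is real-analytic near $[-S,S]^k\times\Omega$ and not constant in $u$. Its *instances* are the functions $f:\mathcal B\to[0,1]$ of the form
$$f(x)=c+a\,G(b_1+x^\top\theta_1,\dots,b_k+x^\top\theta_k;\omega),$$
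with $c\in\mathbb R$, $|a|\le1$, $\omega\in\Omega$ and $|b_j|+\|\theta_j\|\le S$. All parameters are unknown.

Here $\omega$ collects the weights above the first layer. The definition covers feed-forward networks with bounded weights and logistic, tanh, softplus or softmax layers.

A *trace* is a function $g(t)=G(b+ts;\omega)-G(b;\omega)$ on $[-1,1]$, where $|b_j|+|s_j|\le S$ for all $j$.

**Definition 2 (Order).** The *order* of an architecture is the least $p\ge2$ for which there is $\kappa\ge1$ such that every trace satisfies
$$|g(1)|\le\kappa\max_{1\le q\le p}\frac{|g^{(q)}(0)|}{q!}.\tag{1}$$

For one logistic unit the first derivative suffices, and $\kappa$ can be taken as the ratio of the extreme slopes. Inequality (1) therefore extends the usual constant to functions whose slope can vanish.

Our algorithm only knows $(k,L,p,\kappa)$, with $L\ge1$, and only uses the following properties.

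**Assumption 1 (Few Directions).** There is an unknown subspace $U$ of dimension at most $k$ with $f(x)=f(\Pi_Ux)$.

**Assumption 2 (Smoothness).** $\|\nabla^jf(x)\|\le j!\,L^j$ for all $j\ge1$ and $x\in\mathcal B$.

**Assumption 3 (Finite Order).** Whenever $y\pm z\in\mathcal B$, the function $g(t)=f(y+tz)-f(y)$ satisfies (1).

**Proposition 1.** *Every architecture has finite order, and its instances satisfy Assumptions 1–3 with constants independent of $d$. For $k\ge2$, the following have $L=2S$ and $\kappa\le C_ke^{4kS}$.*

| Architecture | $G(u;\omega)$ | Order |
|---|---|---|
| Product | $\prod_j\mu(u_j)$ | $p=2$ |
| Softmax | $\dfrac{\omega_0+\sum_j\omega_je^{u_j}}{1+\sum_je^{u_j}}$, $\ \omega_j\in[0,1]$ | $p=k$ |
| Two-layer | $\frac1k\sum_j\omega_j\mu(u_j)$, $\ \omega_j\in[-1,1]$ | $2k-1\le p\le2^k-1$ |

*In the last row $p=3$ when $k=2$, and the bound on $\kappa$ refers to (1) with $2^k-1$ derivatives.*

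Given $\delta\in(0,1)$, let $\ell=\log(edTL\kappa/\delta)$. The symbol $\tilde{\mathcal O}$ hides a factor $C(L\ell)^C$, with $C$ depending only on $(k,p)$. In the examples, this factor is polylogarithmic in $e^S$. The symbol $\tilde\Theta$ also hides constants depending on the architecture.

### 2.2 Related Work

**One Unit.** Filippi et al. (2010) obtained regret $\kappa d\sqrt T$. Faury et al. (2020) moved $\kappa$ to an additive term, and Abeille et al. (2021) found the optimal leading term. Lee et al. (2024) and Bakhtiari et al. (2025) extend these ideas to other generalized linear models.

**Ridge Functions and Polynomials.** This is the closest work. Lattimore and Hao (2021) solve the case $(x^\top\theta)^2$. Huang et al. (2021) obtain $\sqrt{d^pT}$ for structured low-rank polynomials of degree $p$. Rajaraman et al. (2024) bound the burn-in of monotone or even ridge functions, and find $d^3+d\sqrt T$ for the cubic. We borrow two ideas from them: exploration by noisy power iteration, and lower bounds that hide a direction behind a high-order zero. Our rewards have no prescribed form and may have several local maxima and several scales.

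**Networks and Multi-Index Models.** Kernel analyses (Zhou et al., 2020) pay for the effective dimension of a tangent kernel. Liu and Wang (2023) assume a locally strongly convex loss. Djolonga et al. (2013) and Tyagi et al. (2016) learn the relevant subspace from gradients, as in Fornasier et al. (2012). They assume well-conditioned gradients and obtain rates slower than $\sqrt T$. Some smoothness is necessary, since for ReLU networks the cost can be exponential in $d$ (Dong et al., 2021).

### 2.3 Outline and Contributions

Section 3 presents the algorithm, SLICE. Section 4 contains the results:

- Theorem 1 bounds the regret on every instance.
- Theorem 2 gives the minimax regret of every architecture.
- Propositions 2 and 3 describe when non-linearity is transitory.
- Theorem 3 gives matching bounds at all horizons for the basic architectures.

Section 5 explains the main arguments, and Section 6 discusses running time.

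## 3 ALGORITHM

### 3.1 Slices and Designs

SLICE works in phases. Phase $n$ has resolution $\epsilon=2^{-n}$. It starts with a subspace $V_0$ of dimension at most $k$, an $L$-Lipschitz *weight* $w(x)=w(\Pi_{V_0}x)$, and a *baseline* $m\in[0,1]$. We will maintain
$$\tfrac12(\Delta+\epsilon)\le w\le2(\Delta+\epsilon)\ \text{ on }\mathcal B,\qquad|m-f_\star|\le\epsilon/2.\tag{2}$$

The phase grows a subspace $V\supseteq V_0$. Let $\mathcal N\subset V\cap\mathcal B$ be a $\xi$-net of $V\cap\mathcal B$. For $y\in\mathcal N$ let $R(y)=\sqrt{1-\|y\|^2}$. The *slice* above $y$ is
$$\{y+R(y)z:\ z\in V^\perp,\ \|z\|\le1\}.$$
The weight is constant on a slice, so each of its arms has gap at most $2w(y)$. We measure the variation of $f$ on the slice by the tensors
$$\mathsf Q_{y,q}=\frac{R(y)^q}{q!\,w(y)}\,\nabla^qf(y)\big|_{V^\perp}.$$

Slices have two *types*. A slice is *narrow* if $(LR(y))^3\le w(y)/1000$, and *wide* otherwise. We set $(p_\circ,\kappa_\circ)=(2,2)$ for narrow slices and $(p_\circ,\kappa_\circ)=(p,\kappa)$ for wide ones.

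For each type and each $1\le q\le p_\circ$, a *design* is a set of $\tilde{\mathcal O}(1)$ points of that type from which all the tensors $\mathsf Q_{y,q}$ of that type can be interpolated. A further design, for $q=0$, interpolates $f$ on $\mathcal N$. Appendices A and B specify the designs, the estimators, and the constants $\xi$, $\tau$ and $C_1$.

### 3.2 Algorithm

> **PROBE**$(y,q)$. Repeat $\lceil C_1\ell\rceil$ times:
>
> 1. Draw $z_1,\dots,z_q$ independently and uniformly on the unit sphere of $V^\perp$.
> 2. Make $\lceil\log_2d\rceil+1$ sweeps over $i=1,\dots,q$. At step $i$, play in the slice above $y$ to obtain an estimate $\hat u$ of the vector $u=\mathsf Q_{y,q}(z_1,\dots,z_{i-1},\cdot,z_{i+1},\dots,z_q)$. If $\|\hat u\|\ge\tau$, return $\hat u$. Otherwise set $z_i\leftarrow\hat u/\|\hat u\|$, unless $\hat u=0$.
>
> If no vector is found, or if $V^\perp=\{0\}$, return nothing.

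> **SLICE.** Set $V_0=\{0\}$, $w\equiv1$ and $m=1/2$. For $n=0,\dots,\lceil\log_2T\rceil-1$:
>
> 1. *(Search)* Set $V\leftarrow V_0$. Call PROBE at every design point with $q\ge1$. When a vector is returned, add it to $V$, rebuild the net and the designs, and scan again. Stop after a scan that returns nothing.
> 2. *(Learning)* Estimate $f$ on the design for $q=0$, and interpolate to get $\tilde f$ on $\mathcal N$.
> 3. *(Compression)* In a $\xi$-net of the subspaces of $V$ of dimension at most $k$, find $U'$ such that
> $$\hat f(x)=\min_{y\in\mathcal N}\Big\{\tilde f(y)+\tfrac{w(y)}{100}+L\|\Pi_{U'}(x-y)\|\Big\}$$
> satisfies $\hat f\ge\tilde f-w/100$ on $\mathcal N$.
> 4. *(Update)* Let $\hat f_\star=\max_{\mathcal N}\hat f$. Set $V_0\leftarrow U'$ and $w\leftarrow\hat f_\star-\hat f+\epsilon/2$. Let $m$ be $\hat f_\star$ clipped to $[0,1]$.
>
> After the last phase, play a maximizer of $\hat f$ on $\mathcal N$.

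Subspaces are compared through the operator norm of the difference of their projections. The algorithm is interrupted at round $T$. It plays arbitrarily if one type supplies $2k$ vectors in a phase or if compression fails. With high probability neither happens.

## 4 MAIN RESULTS

**General Regret Upper-Bound.**

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, SLICE satisfies*
$$\mathrm{Regret}(T)=\tilde{\mathcal O}\left(d\sqrt{Tv_\star}+\kappa^4d^p+\min\Big\{\kappa^2d^{p/2}\sqrt{Tv_\star},\ \frac{\kappa^4d^pv_\star}{\lambda_\star^3}\Big\}\right).$$

The algorithm knows neither $v_\star$ nor $\lambda_\star$. When $\lambda_\star>0$, its leading term is that of a single logistic unit. This term cannot be improved, even for one unit (Lemma 8). Wide slices play the role of the detrimental arms of Abeille et al. (2021): they account for all polynomial dependence on $\kappa$.

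**The Regret is Minimax.**

**Theorem 2.** *For every architecture of order $p$ there are $c,C>0$ such that, for all $d\ge C$ and $T\ge d^C$,*
$$c\,d^{p/2}\sqrt T\le\inf_\pi\sup_f\mathbb E[\mathrm{Regret}(T)]\le C\,d^{p/2}\sqrt T\,\log^C(dT).$$

In particular the regret is polynomial in $d$ at every depth. The exponent can grow quickly: $h$ hidden layers of two logistic units, with weights and biases in $[-2,2]$, have order at least $3^h$ (Appendix E).

**When Non-Linearity is Transitory.** An optimal arm can be an interior point, in which case $\lambda_\star=0$. The one-unit leading term still holds if $f$ has *full rank*, meaning that its gradients span a space of dimension $k$. For $d\ge k$, almost every instance of the architectures in Proposition 1 has full rank.

**Proposition 2.** *Let $f$ satisfy Assumptions 1–3 and have full rank. Draw $k$ independent uniform points in $\frac12\mathcal B$. Let $\sigma$ be the smallest singular value of the matrix of gradients at these points, capped at $1$. After a warm-up at these points, SLICE satisfies, with probability at least $1-\delta$,*
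$$\mathrm{Regret}(T)=\tilde{\mathcal O}\big(d\sqrt{Tv_\star}+d^2+d^{3/2}T^{2/5}\sigma^{-3}\big).$$
*Moreover $\sigma\ge c\,d^{-C}$ with probability at least $1-\delta$, where $c,C$ depend only on $\delta$, $L$ and the $k$-variate function $f|_U$.*

Some condition on the instance is necessary, even with no output weights to tune.

**Proposition 3.** *Let $S\ge9$, $d\ge S^2$ and $T\ge e^S$. Every policy has expected regret at least $\sqrt{e^ST}/440$ on some instance*
$$f(x)=\tfrac12\mu(b_1+x^\top\theta_1)+\tfrac12\mu(b_2+x^\top\theta_2),\qquad|b_j|+\|\theta_j\|\le S.$$

The uniform removal of $\kappa\approx e^S$ from the leading term therefore stops at one unit.

**Basic Architectures.**

**Theorem 3.** *Consider the product or the softmax with $k\ge2$, or the two-layer network with $k=2$. There are $\lambda_0,C>0$ such that, for all $d\ge C$ and $T\ge2$, the minimax regret is*

- $\tilde\Theta(\min\{T,\ d^{p/2}\sqrt T\})$ *over all instances;*
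- $\tilde\Theta(\min\{T,\ d\sqrt T+d^p\})$ *over the instances with $\lambda_\star\ge\lambda_0$.*

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorem 1

Near-optimal arms can form a curved and disconnected set. This complexity lives in the few known directions, where polynomial interpolation costs only logarithmic factors. In the other directions we face slices, which are balls. By Assumption 3, if $f$ varies on a slice, then one of its first $p$ Taylor tensors is large.

A random direction has overlap $d^{-1/2}$ with $U$. Estimating a vector $\mathsf Q(\cdot,z_2,\dots,z_p)$ accurately at random directions costs about $d^{p+1}$ pulls. Doubling the overlap costs only $d^p$, and $\log d$ doublings suffice. We track the value of the tensor divided by the product of the overlaps. This ratio barely decreases along the iteration, so no spectral gap or orthogonal decomposition is needed.

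Only $\mathcal O(k)$ directions can be found in a phase, because all come from vectors close to one $k$-dimensional space. Compression prevents them from accumulating across phases. Finally, when $\lambda_\star>0$, slices with a small gap are narrow. On them $f$ is quadratic up to the required accuracy, and the cost falls to $d^2$.

### 5.2 Key Arguments behind Theorem 2

If (1) fails with $p-1$ derivatives, some traces behave like multiples of $t^p$ near zero. We place such a trace along a random direction $\theta$ and scale it to height $h$. A typical arm then sees a signal $hd^{-p/2}$, which is undetectable when $h\approx\sqrt{d^p/T}$. The regret is of order $hT$.

## 6 TRACTABILITY

SLICE never fits the weights of the network. Its nets live in spaces of dimension $\mathcal O(k^2)$ and have $\xi^{-\mathcal O(k^2)}$ points. Its designs are approximate barycentric spanners of finite sets, which are computable in polynomial time (Awerbuch and Kleinberg, 2008). Everything else is linear algebra in $\mathbb R^d$. The total is $(edTL\kappa/\delta)^C$ arithmetic operations, with $C$ depending only on $(k,p)$. The exponent is large, and we make no claim of practicality.

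## 7 CONCLUSION

On the unit ball, the dimension dependence of a network bandit is set by a one-dimensional property of its architecture. The two regimes of Abeille et al. (2021) persist on non-degenerate instances and can fail on degenerate ones.

**Finer Constants.** Theorem 2 is tight for each architecture, but we have only bracketed the order of two-layer networks with $k\ge3$. We have not optimized the powers of $\kappa$ and $\lambda_\star$. For one unit, our transitory term is larger than the known ones.

**Other Arm-Sets.** The results transfer to ellipsoids by an affine change of variables. Our proof uses the shape of the slices, and arbitrary arm-sets remain open.

---

# Supplementary Material

## ORGANIZATION OF THE APPENDIX

- Appendix A fixes the constants and builds the designs.
- Appendix B analyzes the search step.
- Appendix C proves the upper-bounds.
- Appendix D proves the lower-bounds.
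- Appendix E proves Proposition 1.

## A NOTATIONS AND FIRST INEQUALITIES

Set
$$\xi=e^{-C_0\ell},\quad D=\Big\lceil\log_2\tfrac{(2L)^p}{\xi}\Big\rceil,\quad M=(9L(D+1))^{6k},\quad A=2(D+1)(4eLD^2)^p.$$
For each type, set
$$\eta=\frac1{1000M\kappa_\circ},\qquad\tau=(8\sqrt k)^{-p}\eta,\qquad\nu=\frac{\tau^2}{4^{p+2}kpA\ell\,d^{(p_\circ-2)/2}}.$$
The numbers $M$, $A$ and $1/\nu$ are at most $(C_0e^\ell)^{C}$ for some $C=C(k,p)$. We can therefore fix $C_0=C_0(k,p)$ so that, for both types,
$$\sqrt\xi\le\frac{\nu}{10^4\,dTA}.\tag{3}$$
The constant $C_1=C_1(k,p)$ is chosen afterwards.

Throughout Appendices A and B we assume (2) and $\dim V\le6k$. In particular $1/(2T)\le w\le4$.

**Taylor Approximation.** Let $0\le q\le p$ and let $z_1,\dots,z_q$ be unit vectors. Consider $x\mapsto\nabla^qf(x)[z_1,\dots,z_q]/q!$. By Assumption 2, within distance $1/(4L)$ of a point of $\mathcal B$, its Taylor polynomial of degree $D$ has error at most
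$$\binom{D+q+1}{q}L^q4^{-D-1}\le(2L)^q2^{-D-1}\le\xi.\tag{4}$$

**Designs.** Partition $V\cap\mathcal B$ into at most $(9L)^{6k}$ cells, each within distance $1/(4L)$ of a center in $V\cap\mathcal B$. Functions that are polynomial of degree $D$ on each cell form a space of dimension at most $M$. Let $\phi(y)$ be the vector of its basis functions, and let $\phi_q(y)=R(y)^q\phi(y)/w(y)$.

The design $Y$ for a given type and $q\ge1$ is a 2-approximate barycentric spanner of the vectors $\phi_q(y)$, over the points $y\in\mathcal N$ of that type. This means that $|Y|\le M$ and that each such $y$ has a representation
$$\phi_q(y)=\sum_{y'\in Y}\beta_{yy'}\phi_q(y'),\qquad|\beta_{yy'}|\le2.$$
For $q=0$ we use all of $\mathcal N$, and $\mathsf Q_{y,0}=f(y)/w(y)$.

**Lemma 1.** $\ \|\mathsf Q_{y,q}-\sum_{y'\in Y}\beta_{yy'}\mathsf Q_{y',q}\|\le6MT\xi\le10^{-6}/\kappa_\circ$.

*Proof.* Fix unit vectors $z_i\in V^\perp$. By (4), the map $y\mapsto\mathsf Q_{y,q}(z_1,\dots,z_q)$ is within $2T\xi$ of a linear function of $\phi_q(y)$. The error is thus at most $(2M+1)2T\xi$. Conclude with (3). ∎

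**Lemma 2.** *For $y\in V\cap\mathcal B$ and $1\le q\le p$, we have $R(y)^q\,\|\nabla^qf(y)|_{V_0^\perp}\|\le A\,w(y)$.*

*Proof.* We use Markov's inequality on a ball (Kellogg, 1928): a polynomial $P$ of degree $D$ on a ball of radius $r$ satisfies $\sup\|\nabla P\|\le D^2r^{-1}\sup|P|$.

We may assume $R(y)>0$. The set $\mathcal B\cap(y+V_0^\perp)$ is a ball of radius $R_0\ge R(y)$, on which $0\le\Delta\le2w(y)$. Shrink it about $y$ by the factor $1/(8L)$. On the resulting ball, (4) shows that the Taylor polynomial of $\Delta$ at $y$ is bounded by $3w(y)$. Applying Markov's inequality $q$ times gives
$$\|\nabla^qf(y)|_{V_0^\perp}\|\le3w(y)(8LD^2/R_0)^q.\qquad∎$$

## B FINDING DIRECTIONS

Let $\Pi$ be the projection on $\Pi_{V^\perp}U$, a space of dimension at most $k$. By Assumption 1, $\mathsf Q_{y,q}(z_1,\dots,z_q)$ depends only on the vectors $\Pi z_i$. Write $w=w(y)$ and $\bar v=m(1-m)$.

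**Lemma 3 (Estimation).** *With conditional probability at least $1-2(d+k)e^{-C_1\ell/60}$, the estimate used in PROBE satisfies*
$$\|\hat u-u\|\le\nu,\qquad\|\Pi(\hat u-u)\|\le\nu\sqrt{k/d}.\tag{5}$$
*It costs regret $\tilde{\mathcal O}\big(\kappa_\circ^4d^{p_\circ}(1+v_\star/w)\big)$.*

*Proof.* We first estimate $\mathsf Q_{y,q}(z_1,\dots,z_q)$ from one pull. Let $t_0,\dots,t_D\in[-1,1]$ be the Chebyshev nodes. Their Lagrange polynomials are bounded by $2$ on $[-1,1]$. By Markov's inequality, the coefficient $l_i$ of $t^q$ in the $i$-th one satisfies $|l_i|\le2D^{2q}$.

Draw $i$ uniformly, and draw independent uniform signs $\varsigma_1,\dots,\varsigma_q$. Play
$$x=y+\frac{t_iR(y)}{4Lq}\sum_j\varsigma_jz_j,$$
which lies in the slice. Given the reward $r$, set
$$X=\frac{(4Lq)^q}{q!}\,(D+1)\,l_i\,\varsigma_1\cdots\varsigma_q\,\frac{r-m}{w}.$$

Suppose first that $f$ equals its Taylor polynomial of degree $D$ at $y$. Averaging over $i$ extracts the homogeneous part of degree $q$. Averaging over the signs is the polarization identity. Hence $\mathbb EX=\mathsf Q_{y,q}(z_1,\dots,z_q)$. In general, (4) bounds the bias by $A\xi/w$.

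By (2), $|f(x)-m|\le3w$ on the slice. Therefore $|X|\le A/w$ and $\mathbb EX^2\le A^2(\bar v+6w)/w^2$.

Estimate each coordinate of $u$, in an orthonormal basis of $V^\perp$, by the average of
$$n_y=\big\lceil C_1\ell A^2d\,\nu^{-2}(\bar v+w)/w^2\big\rceil$$
independent copies of $X$. Let $s=\nu/\sqrt d\le1$ and fix a unit vector $z$. Then $z^\top(\hat u-\mathbb E\hat u)$ is a sum of independent centered terms. Their total variance is at most $6s^2/(C_1\ell)$, and each is bounded by $2s^2/(C_1\ell)$. By Bernstein's inequality, the sum exceeds $s/2$ in absolute value with probability at most $2e^{-C_1\ell/60}$. By (3), the bias is at most $s/2$.

Apply this to the basis of $V^\perp$ and to an orthonormal basis of the range of $\Pi$. This proves (5). The regret is at most $2w\,d\,n_y$, and $\bar v\le v_\star+w$. ∎

**Lemma 4 (Detection).** *Suppose $\|\mathsf Q_{y,q}\|>\eta$. Each repetition of PROBE has, with probability at least $(3/16)^{2p}$, an initialization from which it returns a vector whenever its estimates satisfy (5).*

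*Proof.* For $q=1$ we have $\|\hat u\|\ge\eta-\nu\ge\tau$. Let $q\ge2$, write $\mathsf Q=\mathsf Q_{y,q}$, and define
$$\alpha_i=\|\Pi z_i\|,\qquad\rho=\frac{|\mathsf Q(z_1,\dots,z_q)|}{\alpha_1\cdots\alpha_q}.$$

*Initialization.* Let $z$ be uniform on the unit sphere of $\mathbb R^j$. By the Paley–Zygmund inequality, its component along a given unit vector has size at least $1/(2\sqrt j)$ with probability at least $3/16$.

The vectors $\Pi z_i/\alpha_i$ are independent, uniform on a sphere in dimension at most $k$, and independent of the $\alpha_i$. Insert them into $\mathsf Q$ one at a time. Each insertion keeps a fraction $1/(2\sqrt k)$ of the operator norm with probability at least $3/16$. Thus, with probability at least $(3/16)^{2q}$,
$$\min_i\alpha_i\ge\frac1{4\sqrt d},\qquad\rho\ge2\rho_0,\quad\text{where }\rho_0=\tfrac12(2\sqrt k)^{-q}\eta\ge2\tau.$$

*One Step.* At step $i$ we have $u=\Pi u$ and $\|u\|\ge\rho\prod_{j\ne i}\alpha_j$. Let $\gamma=\|\Pi(\hat u-u)\|/\|u\|$, and suppose $\gamma\le1/2$. The angle between $u$ and $\Pi\hat u$ has cosine at least $1-\gamma$. The updated quantities therefore satisfy
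$$\rho'\ge(1-\gamma)\rho,\qquad\alpha_i'\ge\frac{\|u\|/2}{\|u\|+\nu}\ge\frac14\min\Big\{1,\frac{\|u\|}\nu\Big\}.\tag{6}$$

*Induction.* Let $a_s=\min\{1/4,\,2^s/(4\sqrt d)\}$. We claim that $\rho\ge\rho_0$ throughout, and that all $\alpha_i\ge a_s$ after $s$ sweeps. If this holds so far, then at each step of sweep $s+1$ the choice of $\nu$ gives
$$\|u\|\ge\rho_0\,a_s(4\sqrt d)^{2-q}\ge8a_s\nu,\qquad\gamma\le\frac{4^{q-1}\sqrt k\,\nu\,d^{(q-2)/2}}{\rho_0}\le\frac1{4p\ell}.$$
By (6), $\alpha_i'\ge a_{s+1}$. There are at most $2p\ell$ steps, so $\rho$ loses at most a factor $2$ in total. This proves the claim.

In the last sweep all $\alpha_i\ge1/4$. Hence $\|u\|\ge4^{1-q}\rho_0\ge2\tau$, and $\|\hat u\|\ge\tau$. ∎

**Lemma 5 (Few Additions).** *If all estimates satisfy (5), each type supplies fewer than $2k$ vectors in a phase.*

*Proof.* Suppose one type supplies $\hat u_1,\dots,\hat u_{2k}$, at moments when the subspace is $V_1\subset\dots\subset V_{2k}$. Let $u_j$ be the vector estimated by $\hat u_j$. Define $u_j^0$ by the same formula as $u_j$, with the free argument ranging over $V_0^\perp$. Then
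$$u_j^0\in\Pi_{V_0^\perp}U,\qquad\Pi_{V_j^\perp}u_j^0=u_j,\qquad\|u_j^0\|\le A,$$
where the last bound is Lemma 2.

Let $Z$ be the matrix with columns $u_j^0+\hat u_j-u_j$. Its $j$-th column projects to $\hat u_j$ on $V_j^\perp$, while the earlier columns lie in $V_j$. The product of the $2k$ singular values of $Z$ is therefore at least $\tau^{2k}$.

On the other hand, $Z$ is within $\sqrt{2k}\,\nu$ of a matrix of rank at most $k$, and $\|Z\|\le2\sqrt{2k}\,A$. The same product is thus at most $(4kA\nu)^k<\tau^{2k}$, a contradiction. ∎

## C REGRET UPPER-BOUNDS

In the learning step, each point $y'$ of the design for $q=0$ is played
$$\big\lceil C_1\ell(1000M)^2(\bar v+w(y'))/w(y')^2\big\rceil$$
times. By Bernstein's inequality, its empirical mean $\bar f(y')$ is within $w(y')/(1000M)$ of $f(y')$, except with probability $2e^{-C_1\ell/60}$. We set
$$\tilde f(y)=w(y)\sum_{y'}\beta_{yy'}\frac{\bar f(y')}{w(y')}.$$

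Call a phase *good* if these estimates and those of Lemma 3 are accurate, and if every probe with $\|\mathsf Q_{y,q}\|>\eta$ returns a vector.

**Lemma 6.** *If (2) holds at the start of a good phase that is completed, then compression succeeds and (2) holds for the next phase.*

*Proof.* By Lemma 5 the search ends with $\dim V\le5k$. At that point all design tensors with $q\ge1$ have norm at most $\eta$.

*The reward is nearly constant on slices.* Let $x$ lie in the slice above $y\in\mathcal N$. Use Assumption 3 if the slice is wide, and a second-order Taylor expansion if it is narrow. In both cases, with Lemma 1,
$$|f(x)-f(y)|\le w(y)\Big(\kappa_\circ\max_{1\le q\le p_\circ}\|\mathsf Q_{y,q}\|+\frac1{1000}\Big)\le\frac{w(y)}{250}.\tag{7}$$
Lemma 1 with $q=0$ also gives $|\tilde f-f|\le w/400$ on $\mathcal N$.

*Compression succeeds.* Let $W=\Pi_VU$. A vector of $V$ orthogonal to $W$ is orthogonal to $U$. Hence $|f(y)-f(y')|\le L\|\Pi_W(y-y')\|$ on $V\cap\mathcal B$. If $U'$ is within $\xi$ of $W$, it follows that on $\mathcal N$
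$$\hat f\ge f-2L\xi\ge\tilde f-w/100.$$

*Any accepted $\hat f$ is accurate.* It satisfies $|\hat f-\tilde f|\le w/100$ on $\mathcal N$ and is constant on slices. By (7), $|\hat f-f|\le w/60$ on every slice above $\mathcal N$.

Since $|R(y)-R(y')|\le\sqrt{2\|y-y'\|}$, each point of $\mathcal B$ is within $3\sqrt\xi$ of such a slice. The functions $f,\hat f,w$ are $L$-Lipschitz. By (3),
$$|\hat f-f|\le w/20\le(\Delta+\epsilon)/10\quad\text{on }\mathcal B.$$

It follows that $|\max_{\mathcal B}\hat f-f_\star|\le\epsilon/10$, and so $|\hat f_\star-f_\star|\le\epsilon/8$. The new weight differs from $\Delta+\epsilon/2$ by at most
$$\frac\Delta{10}+\frac\epsilon{10}+\frac\epsilon8\le\frac12\Big(\Delta+\frac\epsilon2\Big).$$
It is $L$-Lipschitz and depends only on $\Pi_{U'}x$. ∎

### C.1 Proof of Theorem 1

Property (2) holds initially. Call each vector estimate or value estimate a *block*. There are $\lceil\log_2T\rceil$ phases, at most $4k$ scans per phase, and at most $2pM$ probes per scan. The number of blocks is thus $\tilde{\mathcal O}(1)$.

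For $C_1$ large enough, Lemmas 3–6 and a union bound show that, with probability at least $1-\delta$, all phases are good and satisfy (2).

A block plays in one slice, of weight $w$, for at most $T$ rounds. Its regret is at most
$$\min\{2wT,\ \Gamma(1+v_\star/w)\}\le\Gamma+\sqrt{2\Gamma Tv_\star}.$$
Here $\Gamma=\tilde{\mathcal O}(d^2)$ for value blocks and for vector blocks on narrow slices. For vector blocks on wide slices, $\Gamma=\tilde{\mathcal O}(\kappa^4d^p)$.

Suppose $\lambda_\star>0$. Then
$$R(y)^2\le2(1-\|y\|)\le2\Delta(y)/\lambda_\star\le4w/\lambda_\star.$$
A wide slice has $w<1000L^3R(y)^3$, which forces $w\ge\lambda_\star^3/(8000L^3)^2$. Its block therefore also costs at most $\tilde{\mathcal O}(\kappa^4d^p(1+v_\star/\lambda_\star^3))$.

The arm played after the last phase has weight at most $1/T$, so it adds at most $2$. Summing over blocks completes the proof. ∎

Take $\delta=1/T$ and use $\min\{T,\kappa^4d^p\}\le\kappa^2d^{p/2}\sqrt T$. This gives the upper-bounds in Theorems 2 and 3.

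### C.2 Proof of Proposition 2

Let $J$ be the $d\times k$ matrix of gradients. Estimate each entry from $\lceil T^{2/5}\rceil$ pulls, using the variable $X$ of Lemma 3 with $q=1$, radius $1/2$, $w=1$ and $m=0$, and doubling the average. By Hoeffding's inequality, $\|\hat J-J\|\le\alpha$ with probability at least $1-\delta/2$, for a known $\alpha=\tilde{\mathcal O}(\sqrt d\,T^{-1/5})$.

Let $\hat U$ be the column space of $\hat J$ and $\hat\sigma$ its smallest singular value. Set $\vartheta=\min\{1,\alpha/\hat\sigma\}$, so that $\vartheta\le2\alpha/\sigma$. If $\vartheta<1$, then $\hat U$ has dimension $k$ and each of its unit vectors is within $\vartheta$ of $U$. Since $U$ also has dimension $k$, we get $\|\Pi_Uz\|\le\vartheta\|z\|$ for all $z\perp\hat U$. This is trivial if $\vartheta=1$.

Run SLICE with confidence $\delta/2$ and two changes. Start each search from $V=V_0+\hat U$, and call a slice narrow when $(L\vartheta R(y))^3\le w(y)/1000$. Then $\dim V\le6k$ and (7) remains valid, so the previous proof applies.

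Wide slices now have $w\le1000(L\vartheta)^3$. They cost at most $2000T(L\vartheta)^3=\tilde{\mathcal O}(d^{3/2}T^{2/5}\sigma^{-3})$ in total. The warm-up costs at most $kd\lceil T^{2/5}\rceil$.

For the last claim, let $\Psi$ be the determinant of $J$ in an orthonormal basis of $U$. It is a nonzero analytic function of the projections of the $k$ points on $U$, so $\Psi\ne0$ almost surely. Let $\Psi_j$ be its first nonzero homogeneous Taylor term at the origin. As $d\to\infty$, $d^{j/2}\Psi$ converges in law to $\Psi_j$ evaluated at a non-degenerate Gaussian vector. This limit has no atom at zero. Hence $|\Psi|\ge c\,d^{-j/2}$ with probability at least $1-\delta$, uniformly in $d$. Finally, $\sigma\ge\min\{1,|\Psi|/(\sqrt kL)^{k-1}\}$. ∎

## D REGRET LOWER-BOUNDS

**Lemma 7 (Hidden Direction).** *Let $g:[-1,1]\to[-\frac14,\frac14]$ have maximum $h>0$, and let $\theta$ be uniform on the unit sphere. Suppose that $\mathbb E\,g(x^\top\theta)^2\le s^2$ for all $x\in\mathcal B$, with $s\le h/4$ and $Ts^2\le1/100$. Then every policy has average regret at least $hT/2$ on $f_\theta(x)=\frac12+g(x^\top\theta)$.*

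*Proof.* Let $P_\theta$ be the law of the history under $f_\theta$, and $P_0$ its law under $f\equiv\frac12$. For $|z|\le\frac14$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+z)\big)\le3z^2.$$
The average of $\mathrm{KL}(P_0\|P_\theta)$ is therefore at most $3Ts^2$. By Pinsker's inequality, the average total variation distance is at most $1/8$.

The variable $\sum_t\max\{g(x_t^\top\theta),0\}$ lies in $[0,hT]$. Its average mean is at most $Ts$ under $P_0$, hence at most $hT/4+hT/8$ under $P_\theta$. ∎

The next lemma adapts the hypercube argument of Abeille et al. (2021) to the ball.

**Lemma 8 (One Monotone Unit).** *Let $\gamma:[-2,2]\to(0,1)$ satisfy $a/K\le\gamma'\le a$ and $\gamma(1-\gamma)\ge v$. If $T\ge d^2v/a^2$, every policy has expected regret at least $(d-1)\sqrt{vT}/(128K)$ on some $f(x)=\gamma(x^\top\theta)$ with $1\le\|\theta\|\le2$.*

*Proof.* Let $\varepsilon^4=v/(64a^2T)$ and $\theta=(1,\varepsilon\varsigma)$ for $\varsigma\in\{\pm1\}^{d-1}$. Then $\|\theta\|^2\le2$. With $x_\star=\theta/\|\theta\|$ we have $\Delta(x)\ge\frac a{2K}\|x-x_\star\|^2$.

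Fix a coordinate $i\ge2$, and let $\varsigma'$ be $\varsigma$ with that sign flipped. Let $Y_i(\varsigma)=\mathbb E_\varsigma\sum_t(x_{t,i}-x_{\star,i})^2$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\varsigma\|P_{\varsigma'})\le\frac{8a^2\varepsilon^2}v\big(T\varepsilon^2+Y_i(\varsigma)\big).$$

If $Y_i(\varsigma)\le T\varepsilon^2$, this is at most $1/4$. At each round, the probabilities under $\varsigma$ and $\varsigma'$ that $x_{t,i}$ misses the correct sign then sum to at least $1/2$. Each miss contributes at least $\varepsilon^2/2$. So in all cases $Y_i(\varsigma)+Y_i(\varsigma')\ge T\varepsilon^2/4$. Sum over $i$ and average over $\varsigma$. ∎

With $\gamma=\mu(b+\cdot)$, this gives $\Omega(d\sqrt{Tv_\star})$.

### D.1 Proof of Theorem 2

Since $G$ is not constant in $u$, there are $\omega$ and an interior point $b$ at which its gradient is nonzero. For a small vector $s$ along that gradient, Lemma 8 applies to $\gamma(t)=\frac12+G(b+ts;\omega)-G(b;\omega)$. This gives regret $c\,d\sqrt T$ for $T\ge Cd^2$, on instances with $\lambda_\star\ge c$. It settles the case $p=2$.

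Let $p\ge3$. Index the traces by $\zeta=(b,s,\omega)$, which ranges over a compact polytope $\mathcal K$. Let $c_q(\zeta)$ be their Taylor coefficients at zero. Since (1) fails with $p-1$ derivatives, the semianalytic set
$$\Sigma=\Big\{(\zeta,\varepsilon)\in\mathcal K\times(0,1]:\ \sum_{q<p}c_q(\zeta)^2<\varepsilon^2g_\zeta(1)^2\Big\}$$
has a limit point with $\varepsilon=0$.

The curve selection lemma (Łojasiewicz, 1965) states that a limit point of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set. Let $(\zeta(r),\varepsilon(r))$ be such an arc, with $\varepsilon(0)=0$. Factor
$$g_{\zeta(r)}(t)=r^n\psi(r,t),$$
where $\psi$ is analytic and $\psi(0,\cdot)\not\equiv0$.

For $q<p$, membership in $\Sigma$ gives $c_q(\zeta(r))=\mathcal O(r^{n+1})$. So $\psi(0,\cdot)$ vanishes to order at least $p$ at zero. For small $r$,
$$|\psi(r,t)|\le C(|t|^p+r),\qquad\max_t|\psi(r,t)|\ge c.$$

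Take $r=d^{-p/2}$ and $g=a\,g_{\zeta(r)}$, with the sign of $a$ chosen so that $h=\max g\ge c|a|r^n$. For uniform $\theta$ we have $\mathbb E(x^\top\theta)^{2p}\le(2p-1)!!\,d^{-p}$. In Lemma 7 we may therefore take $s=C|a|r^nd^{-p/2}$.

Choose $|a|$ so that $Ts^2=1/100$. For $d\ge C$ and $T\ge Cd^{p(n+1)}$, we have $|a|\le1$, $|g|\le1/4$ and $s\le h/4$. Each $f_\theta$ is an instance of the architecture. The regret is at least $hT/2\ge c\,d^{p/2}\sqrt T$. ∎

### D.2 Proof of Theorem 3

For each of these architectures, Appendix E gives a trace $g$ with a zero of order $p$. Moreover, $|g|$ is even and has positive derivative on $(0,1]$. Change the sign if needed, so that $g(1)>0$. Then $g(1)-g(t)\ge c(1-|t|)$. Fix $a_0\in(0,1]$ with $|a_0g|\le1/4$.

Lemma 7, applied to $ag$ with $a=\min\{a_0,\,c\,d^{p/2}/\sqrt T\}$, gives the first lower-bound.

With $a=a_0$, the instances have $\lambda_\star\ge c\,a_0$. Applying Lemma 7 to the first $\min\{T,\lfloor c\,d^p\rfloor\}$ rounds gives regret $c\min\{T,d^p\}$. The first paragraph of Appendix D.1 supplies the term $d\sqrt T$ for $T\ge Cd^2$. ∎

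### D.3 Proof of Proposition 3

Let $\varepsilon=e^{S/2}/(20\sqrt T)\le1$ and $z(t)=\frac S2(t-1)$. Then
$$\tfrac12\mu(z+\varepsilon)+\tfrac12\mu(-z)=\tfrac12+g,\qquad g=\tfrac12\big(\mu(z+\varepsilon)-\mu(z)\big).$$
We have $0\le g\le\min\{\frac\varepsilon8,\frac\varepsilon2e^{z+1}\}$ and $h\ge g(1)\ge\varepsilon/11$.

For uniform $\theta$, $\mathbb Ee^{Sx^\top\theta}\le e^{S^2/(2d)}\le e^{1/2}$. Hence Lemma 7 applies with $s=2\varepsilon e^{-S/2}$. Indeed $Ts^2=1/100$, and $s\le h/4$ because $e^{S/2}\ge88$. The regret is at least $\varepsilon T/22$. ∎

## E ORDER OF AN ARCHITECTURE

We prove Proposition 1.

**The Order is Finite.** This is a version of the finiteness of the Bautin index (Françoise and Yomdin, 1997). We include a proof.

Fix $\zeta_0\in\mathcal K$. Let $\mathcal R$ be the ring of analytic germs at $\zeta_0$, with maximal ideal $\mathfrak m$. This ring is Noetherian, so the ideal $I$ generated by all the $c_q$ is generated by finitely many, say $c_1,\dots,c_{p_0}$.

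For each $n$, consider the class of $\zeta\mapsto g_\zeta(t)$ in the finite-dimensional space $\mathcal R/(I+\mathfrak m^n)$. It is an analytic function of $t\in[-1,1]$ with zero Taylor series at $0$. It therefore vanishes at $t=1$.

By Krull's intersection theorem, $\bigcap_n(I+\mathfrak m^n)=I$. So $g_\zeta(1)=\sum_{q\le p_0}h_q(\zeta)c_q(\zeta)$ near $\zeta_0$, with analytic $h_q$. This gives (1) near $\zeta_0$, and compactness of $\mathcal K$ concludes.

**The Assumptions.** Assumption 1 holds with $U=\mathrm{span}(\theta_j)$. The restriction of an instance to a segment of $\mathcal B$ is an affine function of a trace, which gives Assumption 3.

Assumption 2 follows from Cauchy's estimates along complex lines. We use here that a symmetric form on a Euclidean space attains its norm on the diagonal. In the three examples, $|G|\le2$ when all $|\mathrm{Im}\,u_j|\le1$, so $L=2S$ works.

**Softmax and Two-Layer Networks.** Their traces have the form $g=E/Z$. Both $E$ and $Z$ are combinations of the same $n+1$ exponentials $e^{\chi_it}$, with $|\chi_i|\le\Lambda$, and $Z$ has positive coefficients. For the softmax, $n\le k$ and $\Lambda=S$. For the two-layer network, $n\le2^k-1$ and $\Lambda=kS$.

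Let $\bar c=\max_{q\le n}|g^{(q)}(0)|/q!$. Since $|Z^{(j)}(0)|\le\Lambda^jZ(0)$, Leibniz's rule gives
$$|E^{(q)}(0)|\le n!\,e^\Lambda\,\bar c\,Z(0)\qquad(q\le n).$$

Newton interpolation of the exponential at $\chi_0,\dots,\chi_n$ gives
$$E(1)=\sum_{j=0}^n\exp[\chi_0,\dots,\chi_j]\ \Big(\prod_{i<j}\big(\tfrac d{dt}-\chi_i\big)E\Big)(0).$$
The $j$-th divided difference is at most $e^\Lambda/j!$. Hence $|E(1)|\le e^{1+2\Lambda}\max_{q\le n}|E^{(q)}(0)|$. Since $Z(1)\ge e^{-\Lambda}Z(0)$, inequality (1) holds with $n$ derivatives and $\kappa=n!\,e^{1+4\Lambda}$.

**Products.** Let $\varphi(t)=\log G(b+ts)$. Then $\varphi''=-\sum_js_j^2\dot\mu(b_j+ts_j)$, so $|\varphi''(t)|\le e^S|\varphi''(0)|$. Also $|\varphi'|\le kS$ and $G(b)\ge(2e^S)^{-k}$.

With $\bar c=\max\{|g'(0)|,|g''(0)|/2\}$, we have $|\varphi'(0)|\le\bar c/G(b)$ and $|\varphi''(0)|\le(2+kS)\bar c/G(b)$. Therefore
$$|g(1)|\le|\varphi(1)-\varphi(0)|\le(2e^S)^k\big(1+e^S(1+kS/2)\big)\,\bar c.$$

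**Flat Traces.** A nonzero trace with a zero of order $n$ forces $p\ge n$, after rescaling $t$ if needed.

- *Product.* Take $u_1=t$, $u_2=-t$ and the other inputs zero. The trace is a multiple of $\frac14-\dot\mu(t)$, which has order $2$.

- *Softmax.* Take $u_j=jt/k$ and $\omega_j=\frac12+2^{-k-1}(-1)^{k-j}\binom kj$. The trace is
$$\frac{\sinh^k(t/2k)}{2\sum_{j=0}^ke^{(j/k-1/2)t}},$$
which has order $k$. On $(0,1]$ its logarithmic derivative is at least $\frac12\coth(t/2k)-\frac12>0$.

- *Two-layer.* Take $u_j=jt/k$, and $\omega\ne0$ with $\sum_j\omega_jj^i=0$ for $i=1,3,\dots,2k-3$. By the Vandermonde determinant, $\sum_j\omega_jj^{2k-1}\ne0$. The function $\mu-\frac12$ is odd, and its odd Taylor coefficients are all nonzero. The trace therefore has order $2k-1$.

For $k=2$, the last trace is a multiple of $\psi_0(t)=2\mu(t/2)-\mu(t)-\frac12$. This function is odd, and its derivative $\dot\mu(t/2)-\dot\mu(t)$ is positive for $t\ne0$. A network with $h$ hidden layers of two units computes the $h$-fold composition of $\psi_0$, which has a zero of order $3^h$. ∎
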